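# Congruence Closure without Transitivity: Critical Pair Criteria for the Consistency of Conditional Definitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional critical pair is usually discharged by deriving a contradiction from its conditions, taking for granted that distinct constructors are distinct. We ask how much of this circular reasoning is sound for rules that need not be left-linear, normal, or terminating. Ordinary congruence closure is unsound, even for a terminating system of two rules. It becomes sound when equations between the arguments of the two rules are never chained. This yields a polynomial-time criterion for the consistency of positive/negative-conditional definitions over free constructors, with extra variables and recursion through conditions. For case distinctions by equational conditions we obtain an exact result. Two conditions can guard arbitrary recursive right-hand sides, over every equational base theory that tolerates recursion, if and only if the strict form of our test finds a constructor clash. The necessity part concerns conditions that mention neither the function being defined nor the built-in operations. The proofs use metric models and Brouwer's fixed point theorem.

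## 1 Introduction and Overview

An inductive theorem prover must know that the definitions it accepts do not identify distinct data. Wirth (1995, 2009) secures this through confluence, without assuming termination. Three difficulties remain.

1. His termination-free criteria need forms of left-linearity and normality. The examples of Huet (1980) and Bergstra & Klop (1986) show that confluence needs them too, but those examples are consistent.
2. The conditions of a critical pair must be tested under infinitely many substitutions. A finite test has to reason about the conditions symbolically.
3. Such reasoning typically ends in `true = false`. It therefore presupposes the consistency that it is meant to establish.

**Example 1.1.** Consider

> eq(x,y) = true ⇐ x = y  
> eq(x,y) = false ⇐ x ≠ y

where x ≠ y means that x and y have distinct values. If both rules applied to the same arguments, two distinct values would already be equal. So it seems that these rules cannot be the first cause of an inconsistency.

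For left-linear quasi-normal systems, Wirth (1995) justifies arguments of this kind by induction on the depth of reduction. Without quasi-normality the argument is wrong: two recursive definitions make Example 1.1 inconsistent (§4).

We locate the error in one use of transitivity. Equations taken from the conditions may be used freely. Equations that identify the arguments of the two rules may be put into contexts and taken out of constructors, but they must not be chained. Our results are as follows.

- **Consistency (Theorem 5.1).** Over free constructors, a system is consistent if all its pairs of rules can be discharged in this way. Here chaining is still allowed through terms known to have a value.
- **Independence of the base (Theorem 6.1).** A case distinction justified without any chaining is safe over every equational theory that is consistent with unconditional recursion.
- **Exactness (Theorems 6.2 and 6.3).** No other case distinction has this property, among those whose conditions are equations over constructors and uninterpreted symbols.

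Theorem 5.1 is about consistency. By the examples just cited, it cannot be strengthened to confluence of join reduction. Exactness refers to safety over all such base theories, and we do not claim it for a fixed base. Most proofs are in Appendix B.

The closest earlier results are these.

**Complementary + Left-Linear + Quasi-Normal.** Theorem 13.3 of Wirth (1995) gives confluence, also with non-free constructors, and Wirth (2009) extends it to extra variables. For constructor patterns over free constructors, Corollary 5.2 accepts his two kinds of complementary literals without restricting the other literals.

**Conditional Linearization.** Chew (1981), de Vrijer (1999), and Mano & Ogawa (2001) prove uniqueness of normal forms for non-left-linear unconditional systems. Aoto & Toyama (2018) apply congruence closure to the conditions of critical pairs. They use it to justify closing steps, which needs no consistency assumption.

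**Infinitary Unification.** Eisenberg et al. (2014) and Kahrs & Smith (2016) exclude overlaps by unification over infinite terms. Morris & Eisenberg (2017) obtain consistency by guarding type family applications with definedness constraints. We return to this in Example 4.2.

**Tools.** Congruence closure is standard (Nelson & Oppen 1980). Our metric models are quantitative algebras in the sense of Mardare et al. (2016). Our diagonal arguments are akin to the proof of Plotkin and Simpson that a Mal'cev operator is inconsistent with the λ-calculus; see Selinger (2003).

## 2 Conditional Definitions

### 2.1 Data and Bases

Terms are first-order and one-sorted. We fix a finite set C of *constructors*, containing the constants true and false, and a bound N ≥ 1 on their arities. A *value* is a ground constructor term.

The *standard operations* are if, is_c for c ∈ C, and sel_i for 1 ≤ i ≤ N. They satisfy the following set S of equations:

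> if(true,x,y) = x  if(false,x,y) = y  
> is_c(c(x̄)) = true  is_c(c′(x̄)) = false for c′ ∈ C∖{c}  
> sel_i(c(x₁,…,xₙ)) = x_i for c ∈ C and i ≤ n

A *base* is a set E of unconditional equations over a signature containing the constructors and the standard operations. The symbols of this signature are the *base symbols*. All other symbols are *defined symbols*. The *empty base* has no equations and no further base symbols.

### 2.2 Rules

A *rule* has the form

> f(t₁,…,tₙ) = r ⇐ Γ.

Its *head* f is a defined symbol, and t₁,…,tₙ and r are arbitrary terms. The condition Γ is a finite set of literals u = v, u ≠ v, and Def u. A *program* is a set of rules.

A *ground instance* of a rule is obtained in two steps. First, ground terms are substituted for all variables. Then each Def u is replaced by u = n for some value n, and each u ≠ v by u = n and v = n′ for distinct values n, n′.

*Provable equality* is the least congruence on ground terms that contains the ground instances of E ∪ S, and contains the conclusion of a ground instance of a rule whenever it contains its conditions. The program is *consistent over E* if true = false is not provable. Because of S, no two distinct values are then provably equal.

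Take a system in the sense of Wirth (1995) in which every left-hand side starts with a non-constructor. Forget the sorts, and add Def x for each constructor variable x. By induction on depth, every ground reduction step is then provable. So our consistency results apply to his reduction relation.

### 2.3 Recursion

A rule is *guarded* if it has the form f(x̄) = r ⇐ Γ, where x̄ are distinct variables that include all variables of r. The condition may have further variables. Constructor patterns can be brought into this form by moving them into Γ and using selectors in r.

A set of *recursive definitions* consists of guarded rules with empty conditions, at most one for each head.

**Definition 2.1 (Robust).** A base is *robust* if every set of recursive definitions is consistent over it.

Any definitional principle without a termination check must require this of its base.

## 3 Critical Pairs

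Consider two rules with the same head,

> f(t₁,…,tₙ) = r ⇐ Γ  and  f(t′₁,…,t′ₙ) = r′ ⇐ Γ′,

with their variables renamed apart. They may be two copies of one rule. We do not unify their left-hand sides.

Let T consist of true, false, and all subterms of the t_i, the t′_i, r, r′, and the terms in Γ and Γ′. All relations below are on T. We use two closure properties of a relation ρ:

- **(C)** If s_i ρ s′_i for all i, then g(s̄) ρ g(s̄′), for every symbol g.
- **(D)** If c(s̄) ρ c(s̄′) for a constructor c, then s_i ρ s′_i for all i.

Let ≡ be the least equivalence that contains the equations of Γ ∪ Γ′ and satisfies (C) and (D). Call a term of T *evaluated* if it is a value, or an argument of a Def-literal or ≠-literal of Γ ∪ Γ′.

**Definition 3.1.** Let ∼ be the least symmetric relation that contains ≡ and the pairs (t_i,t′_i), satisfies (C) and (D), and satisfies

- **(E)** if s ≡ u, u ∼ v, and v ≡ w, then s ∼ w.

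Let ≈ be the least relation with the same properties that also satisfies the following.

- **(V)** Let w arise from u by replacing disjoint subterms u₁,…,u_k by w₁,…,w_k. Suppose each u_i is evaluated, has only constructors above it in u, and satisfies u_i ≈ w_i. Then s ≈ u implies s ≈ w.

Neither relation is transitive in general. The simplest case of (V) is transitivity through an evaluated term.

**Definition 3.2 (Exclusive, Coherent).** The pair of rules is

- *strictly exclusive* if ∼ relates two terms with distinct constructors at the root;
- *strictly coherent* if it is strictly exclusive or r ∼ r′;
- *exclusive* if ≈ relates two terms with distinct constructors at the root, or the two sides of a ≠-literal of Γ ∪ Γ′;
- *coherent* if it is exclusive or r ≈ r′.

All four properties are decidable in polynomial time. Each relation has at most |T|² pairs and is computed by saturation. An application of (V) is checked by descending through u and w simultaneously.

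A rule has *constructor patterns* if its t_i are built from constructors and variables. For linear patterns of this kind, nothing is lost by not unifying.

**Lemma 3.3.** Let both rules be left-linear with constructor patterns. If their left-hand sides are not unifiable, the pair is strictly exclusive. If they have a most general unifier σ, and p, p′ ∈ T are terms of the first and second rule with pσ = p′σ, then p ≈ p′.

**Example 3.4.** All pairs in the following program are strictly coherent. Here 0 is a constructor.

> pif(true,x,y) = x  pif(false,x,y) = y  pif(z,x,x) = x  
> limit(x) = y ⇐ step(x) = y, step(y) = y, done(y) = true  
> limit(x) = limit(y) ⇐ step(x) = y, done(y) = false  
> nz(0) = false  
> nz(x) = true ⇐ p(x,w) = true, p(0,w) = false

For limit, x ∼ x′ gives step(x) ∼ step(x′), and hence y ∼ y′. This settles the overlap of each rule with itself, and it gives true ∼ false for the two different rules. For nz, x ∼ 0 gives p(x,w) ∼ p(0,w), and hence true ∼ false.

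## 4 Counterexamples for Transitivity

**Lemma 4.1.** Let Q(x,y) be a term, and let a program contain

> h(x,y) = Q(h(y,x), y)  a = h(a,false).

If Q(a,a) = true and Q(true,false) = false are provable, then so is true = false.

*Proof.* We have h(false,a) = Q(h(a,false),a) = Q(a,a) = true. Therefore

> a = h(a,false) = Q(h(false,a),false) = Q(true,false) = false.

Hence true = h(false,a) = h(false,false) = h(a,false) = false. Q.e.d.

**Example 4.2.** Take Example 1.1 together with these two definitions, for Q = eq. The system is left-linear and all its critical pairs are complementary. Every step of the proof above is a conversion of join reduction. So the Def-literal in Theorem 13.3 of Wirth (1995) is needed even for consistency.

Our test rejects the system. It derives x′ ≈ x ≡ y ≈ y′, but it cannot chain through x, which is not evaluated.

The unconditional variant, with eq(x,x) = true and eq(true,false) = false, has no overlaps even under infinitary unification. It therefore contradicts the main theorem of Kahrs & Smith (2016), which we do not use.

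Termination does not repair the reasoning.

**Example 4.3.** With constructors 0 and 1, consider

> f(x) = 1 ⇐ x = f(0)  
> f(0) = 0 ⇐ f(f(0)) = 1

The system is left-linear, and it terminates because each step removes an f. The conditions of its critical pair imply 0 = f(0) = f(f(0)) = 1, so ordinary congruence closure declares them unsatisfiable.

Yet f(f(0)) reduces to 1 by the first rule. This enables the second rule, and then f(f(0)) also reduces to 0.

## 5 Criteria for Consistency

**Theorem 5.1 (Syntactic Consistency Criterion).** Suppose that any two rules of a program with the same head, including two copies of one rule, are coherent. Then the program is consistent over the empty base.

The idea is to interpret terms in a metric space in which true and false have distance 1. Coherence says that the results of two rule applications are no farther apart than their arguments. Chaining two argument equations would double this bound, which is why transitivity is excluded.

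The rule applications in a given proof can then be interpolated by nonexpansive functions. The interpolation points depend on the functions being constructed, and Brouwer's theorem resolves this circularity.

**Corollary 5.2.** Let a program be left-linear, with constructor patterns and no extra variables in right-hand sides. Suppose that any two distinct rules whose left-hand sides have a most general unifier σ satisfy one of the following, in some order.

1. rσ = r′σ.
2. Γ contains p = n and Γ′ contains p′ = n′, where pσ = p′σ and n, n′ are distinct values.
3. Γ contains u = v, where v is a value or Def v is in Γ, and Γ′ contains u′ ≠ v′ with uσ = u′σ and vσ = v′σ.

Then the program is consistent over the empty base.

**Corollary 5.3.** Let a program be left-linear, with constructor patterns and no extra variables in right-hand sides. Suppose that any two distinct rules with the same head are exclusive. Then rewriting of ground terms, with conditions tested by provability over the empty base, is confluent.

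## 6 An Exact Criterion over Arbitrary Bases

A definition is usually added to a theory that already exists. Rule (V) relies on a particular model of the data, which that theory may not have. The strict test does not.

**Theorem 6.1 (Sufficiency).** Let a program consist of guarded rules. Suppose that any two rules with the same head are strictly exclusive or have the same right-hand side, when both are written with the same x̄. Then the program is consistent over every robust base.

The conditions here may call any symbols, including those being defined.

**Theorem 6.2 (Necessity).** Let two rules have the head f and equational conditions. Suppose they contain no standard operation and no other occurrence of f. If they are not strictly coherent, then there is a finite robust base over which they are inconsistent together with two recursive definitions. The base symbols include all symbols of the two rules except f.

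**Theorem 6.3 (Exact Test for Case Distinctions).** Let Γ and Γ′ be finite sets of equations containing neither f nor a standard operation. The following are equivalent.

1. The rules f(x̄) = true ⇐ Γ and f(x̄) = false ⇐ Γ′ are strictly exclusive.
2. For all terms r, r′ with variables among x̄, and every set Δ of recursive definitions of symbols other than f, the program

   > { f(x̄) = r ⇐ Γ, f(x̄) = r′ ⇐ Γ′ } ∪ Δ

   is consistent over every robust base.

In particular, (2) is decidable in polynomial time.

**Example 6.4.** The rules

> f(x,0) = true ⇐ q(x) = true  
> f(0,y) = false ⇐ q(y) = false

are left-linear, normal, and complementary. They are exclusive, because (V) gives x ≈ y through the value 0. They are not strictly coherent, so by Theorem 6.2 they are unsafe over some robust base. Thus the difference between our two tests cannot be removed.

## A Further Lemmas

Tuples carry the maximum distance, and a maximum over the empty set is 0. A *cube* is a set [0,1]^I with the supremum metric.

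We use the extension formula of McShane (1934). A nonexpansive map φ from a subset X of a pseudometric space into a cube extends to the whole space, coordinatewise, by

> x ↦ min(1, inf_{a∈X} (φ(a) + d(x,a))).

**Definition A.1.** A *metric model* of a base E is a model of E ∪ S with a pseudometric d ≤ 1 such that:

- all operations are nonexpansive;
- d(true,false) = 1;
- there are points z_t for 0 ≤ t ≤ 1 with z₀ = true, z₁ = false, and d(z_s,z_t) ≤ |s−t|.

It is a *cube model* if its underlying space is a cube. An *expansion* adds nonexpansive interpretations of the defined symbols. In an expansion, the *error* of a ground equation s = t is d(s,t).

In a metric model, the selectors force d(c(x̄),c(ȳ)) = d(x̄,ȳ). The operations is_c force distance 1 between terms with distinct constructors at the root.

A *refutation* of a program is a sequence e₁,…,eₙ of ground instances of its rules with two properties:

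- the conditions of e_j follow in equational logic from E ∪ S and the conclusions of e₁,…,e_{j−1};
- true = false follows from E ∪ S and all the conclusions.

Every inconsistent program has a refutation, by induction on provability. In an expansion, let ε_j be the error of the conclusion of e_j. Let η_j be the largest error of a condition of e₁,…,e_j.

**Lemma A.2.** There is no refutation for which some constant K has the following property: for every ε > 0, some expansion of a metric model of E satisfies ε_j ≤ K(ε + η_j) for all j.

For ground instances of two rules as in §3, put δ = d(t̄,t̄′), and let η be the largest error of their conditions.

**Lemma A.3.** For each pair of rules there is a constant K such that s ∼ s′ implies d(s,s′) ≤ δ + Kη, for all ground instances and all expansions of metric models. The empty base has a cube model B₀ in whose expansions the same holds for ≈.

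**Lemma A.4.** Let T be a finite subterm-closed set of ground terms that contains true and false and no standard operation. Let d ≤ 1 be a pseudometric on T such that

- d(g(s̄),g(s̄′)) ≤ d(s̄,s̄′), with equality if g is a constructor;
- terms with distinct constructors at the root have distance 1.

Then S has a cube model that also interprets the symbols of T and realizes exactly these distances.

**Lemma A.5.** Every robust base has a metric model.

**Lemma A.6.** A program as in Theorem 6.1 is consistent over every base that has a metric model. In particular, such a base is robust.

## B The Proofs

### Proof of Lemma 3.3

Decompose the pairs (t_i,t′_i) by (D) as far as possible. Since the patterns are linear and have disjoint variables, unification fails only if this reaches a clash.

Otherwise each remaining pair has one of two forms. It is (x,u) with x a variable of the first rule, or (v,y) with v a non-variable and y a variable of the second rule. By linearity, the bindings x ↦ u and y ↦ v form a most general unifier, and we may take σ to be this one. Call these x and y *bound*. A bound variable is ≈-related to its image, and the image is a constructor term of the other rule.

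We prove p ≈ p′ by induction on p. If neither term is a variable, use the induction hypothesis and (C).

Suppose p is a bound variable with image u, so that p′σ = u. The term u contains only variables of the second rule. Hence each bound variable y of p′ has a ground image, which is a value with yσ ≈ y. So p′ arises from u as in (V), and p ≈ u gives p ≈ p′. The case of a bound variable p′ is symmetric.

In the remaining case, one term is an unbound variable and the other is not a bound variable. Then pσ = p′σ is impossible. Q.e.d.

### Proof of Lemma A.2

For each condition of each e_j, and for true = false, fix a ground conversion as provided by the refutation. Let L bound their lengths.

A step by E ∪ S has error 0. A step by the conclusion of e_i has error at most ε_i, because contexts are nonexpansive. Therefore

> η_j ≤ L · max_{i<j} ε_i  and  1 ≤ L · max_i ε_i.

Together with ε_j ≤ K(ε + η_j), the first inequality gives ε_j ≤ K_j ε by induction, with K_j independent of ε. For small ε this contradicts the second. Q.e.d.

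### Tree Models

The next two proofs share a construction. Let X be a cube, and for each n-ary constructor c let ĉ: Xⁿ → X be nonexpansive.

Let B be the set of complete infinite N-ary trees with labels in X × [0,1]^C. It is a cube. For b ∈ B, write top(b) for the X-part of its root label and b[c] for the c-coordinate of that label. Fix a tree o ∈ B.

The tree c(b₁,…,bₙ) has top ĉ(top(b₁),…,top(bₙ)). Its root has c-coordinate 1 and all other constructor coordinates 0. Its subtrees are b₁,…,bₙ,o,…,o. Further put

> z_t = (1−t)·true + t·false,  
> is_c(b) = z_{1−b[c]},  
> sel_i(b) = the i-th subtree of b,  
> if(b,x,y) = max(min(b[true], x), min(1−b[true], y)), coordinatewise.

These operations are nonexpansive and satisfy S, and d(true,false) = 1. So B is a cube model of the empty base.

Let B₀ be the case where X is a single point and o is the zero tree. In B₀ all coordinates of a value are 0 or 1.

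### Proof of Lemma A.3

First, s ≡ s′ implies d(s,s′) ≤ Kη for some K, by induction on the derivation. The generating equations have error at most η. Transitivity adds two bounds, and (C) and (D) preserve bounds.

Next, s ∼ s′ implies d(s,s′) ≤ δ + Kη for some K. This holds for the generating pairs. Rules (C) and (D) again preserve bounds, and (E) adds only a multiple of η. Since T is finite, one K suffices.

It remains to treat (V) in B₀. Suppose d(s,u) and all d(u_i,w_i) are at most δ + Kη, and consider one coordinate. Only constructors lie above the u_i, so the trees u and w agree outside the subtrees u_i. At a coordinate outside these subtrees, the bound for s and u carries over to s and w.

Inside the subtree u_i, the coordinate of u is within η of some b ∈ {0,1}, because u_i is within η of a value. So the coordinates of s and w are both within δ + (K+1)η of b. Since b is an endpoint of [0,1], they differ from each other by at most the same amount. Q.e.d.

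### Proof of Theorem 5.1

Suppose there is a refutation, with conclusions f_j(ā_j) = b_j for 1 ≤ j ≤ n. We work in B₀.

*Claim 1.* There is a K such that, in every expansion, i < j and f_i = f_j imply

> d(b_i,b_j) ≤ d(ā_i,ā_j) + Kη_j.

If the two right-hand sides are ≈-related, this is Lemma A.3. Otherwise the rules are exclusive. Terms with distinct root constructors have distance 1, and the sides of a ≠-literal have distance at least 1 − 2η_j. So Lemma A.3 gives 1 ≤ d(ā_i,ā_j) + Kη_j for a suitable K. Since d ≤ 1, Claim 1 follows.

Fix 0 < ε < 1. Given points ρ_j and tuples p̄_j in B₀, put

> μ_j = max({0} ∪ { d(ρ_i,ρ_j) − d(p̄_i,p̄_j) : i < j, f_i = f_j }).

Interpret each defined symbol f, coordinatewise, by

> f(x̄) = min({1} ∪ { ρ_i + d(x̄,p̄_i) + μ_i : f_i = f }).  (∗)

This is an expansion.

*Claim 2.* d(f_j(p̄_j), ρ_j) ≤ μ_j.

Evaluate (∗) at p̄_j. The entry i = j is ρ_j + μ_j. An entry i < j is at least ρ_j − d(ρ_i,ρ_j) + d(p̄_i,p̄_j), and hence at least ρ_j − μ_j. An entry i > j is at least ρ_i + d(ρ_i,ρ_j), and hence at least ρ_j. This proves Claim 2.

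*Claim 3.* The ρ_j and p̄_j can be chosen so that, in the expansion (∗), p̄_j is the interpretation of ā_j and d(ρ_j,b_j) ≤ ε.

Let Y be the finite set of pairs (s,i), where s is a subterm of some ā_j or b_j and has root f_i. For θ ∈ [0,1]^Y and ρ ∈ B₀ⁿ, evaluate the subterms of the ā_j and b_j provisionally. Base symbols are evaluated in B₀. A subterm s with a defined root receives

> val(s) = min({1} ∪ { ρ_i + θ_{s,i} : (s,i) ∈ Y }).

Every val(s) is nonexpansive in ρ for fixed θ, and in θ for fixed ρ.

For fixed θ, the map ρ ↦ ((1−ε)·val(b_j))_j is therefore a contraction of the complete space B₀ⁿ. Its unique fixed point ρ(θ) satisfies

> d(ρ(θ),ρ(θ′)) ≤ (1−ε)(d(ρ(θ),ρ(θ′)) + d(θ,θ′)),

so it is continuous in θ. Take ρ = ρ(θ) and p̄_j = val(ā_j), and for s = f_i(s̄) define

> G(θ)_{s,i} = min(1, d(val(s̄),p̄_i) + μ_i).

The map G is continuous on the finite-dimensional cube [0,1]^Y, so it has a fixed point by Brouwer's theorem. At this fixed point, induction on subterms shows that val agrees with the interpretation under (∗). In particular, ρ_j is (1−ε) times the interpretation of b_j. This proves Claim 3.

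Claims 1 and 3 give μ_j ≤ 2ε + Kη_j. Claims 2 and 3 then give ε_j ≤ 3ε + Kη_j, which contradicts Lemma A.2. Q.e.d.

### Proof of Corollaries 5.2 and 5.3

For two copies of one rule, (D) relates each variable of the left-hand side to its copy. Then (C) gives r ∼ r′.

For Corollary 5.2, apply Lemma 3.3 to distinct rules. Case 1 gives r ≈ r′. Case 2 gives n ≈ n′, which decomposes to a clash. Case 3 gives u′ ≈ v and v ≈ v′ with v evaluated, so u′ ≈ v′. Thus Theorem 5.1 applies.

In Corollary 5.3 the program is consistent by Theorem 5.1. Suppose two distinct rules apply at the root of one ground term. Provable equality of the instantiated terms has all the closure properties of Definition 3.1, so it contains ≈. Exclusiveness then makes true = false provable, a contradiction.

So each redex has a unique contractum. Since the patterns are linear constructor terms, a step inside a redex only reduces its matching substitution. This preserves the provability of its conditions. Hence parallel reduction has the diamond property, as for the orthogonal semi-equational systems of Bergstra & Klop (1986). Q.e.d.

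### Proof of Lemma A.4

Let X = [0,1]^T and κ(s) = d(s,·). The map κ preserves distances. For terms c(s₁,…,sₙ) ∈ T with c a constructor, prescribe

> ĉ(κs₁,…,κsₙ) = κ(c(s̄)),  
> σ_i(κ(c(s̄))) = κs_i if i ≤ n, and κ(true) if n < i ≤ N,  
> χ_{c′}(κ(c(s̄))) = 1 if c′ = c, and 0 otherwise.

By the hypotheses, these partial maps are well defined and nonexpansive. Extend them by McShane's formula.

For x ∈ X, let J(x) be the tree with root label (x,(χ_c(x))_{c∈C}) and i-th subtree J(σ_i(x)). Every label depends nonexpansively on x, and the root records x. So J preserves distances.

Take the tree model with these X and ĉ, and with o = Jκ(true). Comparing roots and subtrees gives c(Jκs̄) = Jκ(c(s̄)) whenever c(s̄) ∈ T.

For every other symbol g of T, prescribe g(Jκs̄) = Jκ(g(s̄)) for g(s̄) ∈ T, and extend by McShane's formula. Each s ∈ T then has the interpretation Jκ(s). Q.e.d.

### Proof of Lemma A.5

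Let E be robust. A *tolerance* on an algebra is a reflexive symmetric relation that is preserved by all operations. Relational powers of tolerances are tolerances.

For k ≥ 1, let A_k be the free model of E ∪ S on x₁,…,x_{k−1}, and put x₀ = true and x_k = false. Let Θ_k be the subalgebra of A_k² generated by the pairs (x_i,x_j) with |i−j| ≤ 1. It is a tolerance.

Let d_k(a,b) be the least m with a Θ_k^m b. The terms if(x_i,a,b) show that d_k ≤ k. All operations are nonexpansive for d_k.

*Claim 1.* If m ≥ 1 and k = 2m+1, then d_k(true,false) > m.

Suppose otherwise. Then there are terms p₁,…,p_m in x₀,…,x_k and further variables y_i, y′_i (1 ≤ i ≤ k) with the following property. Put

> p_j⁻ = p_j[y_i := x_{i−1}, y′_i := x_i],  
> p_j⁺ = p_j[y_i := x_i, y′_i := x_{i−1}].

Then E ∪ S proves

> true = p₁⁻,  p_j⁺ = p_{j+1}⁻ (j < m),  p_m⁺ = false.  (†)

For a tuple w̄ = (w₀,…,w_k), let w̄* result from exchanging w_{2h} and w_{2h+1} for every h. Introduce recursive definitions

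> c₀ = true,  c_k = false,  
> c_{2j−1} = G_j(c̄),  c_{2j} = G_j(c̄*),  
> G_j(w̄) = p_jτ  (1 ≤ j ≤ m).

Here τ sends x_i to c_i. It sends (y_i,y′_i) to (w_{i−1},w_i) for odd i, and to (G_h(w̄),G_h(w̄*)) for i = 2h.

At w̄ = c̄, the images of y_i and y′_i are provably c_{i−1} and c_i. At w̄ = c̄*, they are provably c_i and c_{i−1}. Hence

> c_{2j−1} = p_j⁻(c̄)  and  c_{2j} = p_j⁺(c̄).

By (†), c_{2h} = c_{2h+1} for all h. So c̄ and c̄* are provably equal, which gives c_{2j−1} = c_{2j} for all j. Thus c₀ = c_k, contradicting robustness. This proves Claim 1.

*Claim 2.* d_k(true,false) = k for every k.

Suppose the distance is m < k. By consistency, m ≥ 1. Let Ψ be a tolerance on a model of E ∪ S with true Ψ^k false. Mapping the x_i to a witnessing path gives a homomorphism from A_k, and hence true Ψ^m false.

Applying this repeatedly to powers of Ψ shows that a Ψ-path of length k^q from true to false yields one of length m^q. Choose q with k^q ≥ 2m^q + 1 and take Ψ = Θ_{2m^q+1}. This contradicts Claim 1 and proves Claim 2.

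Finally, let B be the free model of E ∪ S on generators z_t for 0 < t < 1, with z₀ = true and z₁ = false. Let h_k: B → A_k send z_t to x_{⌊tk⌋}, and put

> d(a,b) = limsup_{k→∞} d_k(h_k a, h_k b)/k.

This is a pseudometric bounded by 1. The operations are nonexpansive, since limsup commutes with finite maxima. Moreover d(z_s,z_t) ≤ |s−t|, and d(true,false) = 1 by Claim 2. Q.e.d.

### Proof of Lemma A.6

Fix a metric model. Suppose there is a refutation, with conclusions f_j(ā_j) = r_j(ā_j). Call (f_j,r_j) the *branch* of j. Call i and j *rivals* if they have the same head and different branches. The rules of rivals are strictly exclusive.

For each branch β, take a new symbol U_β with the arity of its head. For a defined symbol f whose branches are β₁,…,β_l, with right-hand sides q₁,…,q_l, put

> F_f(x̄) = if(U_{β₁}(x̄), q₁, if(U_{β₂}(x̄), q₂, … if(U_{β_l}(x̄), q_l, true) … )).

If l = 0, this is true.

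*Claim 1.* For each k ≥ 1 there are terms W_f(x̄), built from base symbols, the U_β, and points z_t, with the following property. Interpret the U_β by any nonexpansive maps, and each f by W_f. Then d(f(x̄),F_f(x̄)) ≤ 1/k for all x̄.

For finite sequences w of points, define

> W_f^{()} = true,  W_f^{(ζ,w)}(x̄) = if(ζ, F_f[W^w](x̄), true).

Here F_f[W^w] results from replacing each defined symbol g by W_g^w. Let w = (z_{1/k},…,z_{(k−1)/k}) and W_f = W_f^w. By the equations for if,

> W_f^{(z₀,w)} = F_f[W^w]  and  W_f^{(w,z₁)} = W_f^w.

The two left sides are one term, evaluated at two sequences whose entries differ by at most 1/k. All its operations are nonexpansive, so Claim 1 follows.

Given tuples p̄_j, put

> μ_j = max{ 1 − d(p̄_i,p̄_j) : i < j, i a rival of j },  
> u_β(x̄) = min({1} ∪ { d(x̄,p̄_i) + μ_i : i has branch β }).

Interpret U_β(x̄) as z_{u_β(x̄)}, which is nonexpansive, and interpret each f by W_f.

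*Claim 2.* The tuples can be chosen so that each p̄_j is the interpretation of ā_j.

Replace the defined symbols in the ā_j by the terms W_f. Let Y be the finite set of subterms of the results that have some U_β at the root. For θ ∈ [0,1]^Y, put val(s) = z_{θ_s} for s ∈ Y, and evaluate all other symbols in the model. Take p̄_j = val(ā_j) and define

> G(θ)_{U_β(s̄)} = u_β(val(s̄)).

The map G is continuous, so it has a fixed point by Brouwer's theorem. At this fixed point, val is the actual interpretation, by induction on subterms. This proves Claim 2.

Now let β be the branch of j. Then u_β(p̄_j) ≤ μ_j. For a rival i < j we have d(p̄_j,p̄_i) ≥ 1 − μ_j. For a rival i > j we have d(p̄_j,p̄_i) + μ_i ≥ 1. So u_{β′}(p̄_j) ≥ 1 − μ_j for every other branch β′ of f_j.

Thus, at p̄_j, the test U_β is within μ_j of true, and all other tests of f_j are within μ_j of false. Hence d(F_{f_j}(p̄_j), r_j(p̄_j)) ≤ μ_j.

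Strict exclusiveness and Lemma A.3 give μ_j ≤ Kη_j, with K independent of k. With Claim 1 we obtain ε_j ≤ 1/k + Kη_j for every k, which contradicts Lemma A.2.

Sets of recursive definitions satisfy the hypothesis of Theorem 6.1, so the base is robust. Q.e.d.

### Proof of Theorem 6.1

By Lemmas A.5 and A.6. Q.e.d.

### Proof of Theorem 6.2

Regard the variables of the two rules as new constants. On T, let d(s,s′) be 0 if s ≡ s′, let it be 1/2 if s ∼ s′ but not s ≡ s′, and let it be 1 otherwise.

This is a pseudometric. The triangle inequality follows from (E) and the transitivity of ≡ when one summand is 0, and it is trivial otherwise.

Rules (C) and (D) give the first hypothesis of Lemma A.4. The second holds because the rules are not strictly exclusive. Let B be the resulting cube model. It satisfies Γ ∪ Γ′, and in it d(t_i,t′_i) ≤ 1/2 and d(r,r′) = 1.

Take new symbols e₁,…,eₙ and out. Let the base E consist of the ground equations Γ ∪ Γ′ together with

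> e_i(x,x) = t_i,  e_i(true,false) = t′_i,  
> out(r) = true,  out(r′) = false.

Interpret the new symbols in B by

> e_i(x,y) = (1 − d(x,y))·t_i + d(x,y)·t′_i,  out(x) = z_{d(x,r)}.

The function d(x,y) is 2-Lipschitz and d(t_i,t′_i) ≤ 1/2, so e_i is nonexpansive. So is out. Hence B is a metric model of E, and E is robust by Lemma A.6.

Over E, the two rules prove f(t̄) = r and f(t̄′) = r′. Put

> Q(x,y) = out(f(e₁(x,y),…,eₙ(x,y))).

Then Q(u,u) = true is provable for every ground u, and so is Q(true,false) = false. Adding the two recursive definitions of Lemma 4.1 gives true = false. Q.e.d.

### Proof of Theorem 6.3

Assume (1). Replacing true and false by r and r′ only enlarges T, ≡, and ∼. So the rules remain strictly exclusive, and Theorem 6.1 gives (2).

If (1) fails, then true ∼ false fails. The two rules in (1) are therefore not strictly coherent, and Theorem 6.2 refutes (2). Q.e.d.

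## References

T. Aoto, Y. Toyama (2018). Automated proofs of unique normal forms w.r.t. conversion for term rewriting systems. arXiv:1807.00940.

J. A. Bergstra, J. W. Klop (1986). Conditional rewrite rules: confluence and termination. *J. Computer and System Sciences* 32, 323–362.

P. Chew (1981). Unique normal forms in term rewriting systems with repeated variables. *13th STOC*, 7–18.

R. A. Eisenberg, D. Vytiniotis, S. Peyton Jones, S. Weirich (2014). Closed type families with overlapping equations. *41st POPL*.

G. Huet (1980). Confluent reductions: abstract properties and applications to term rewriting systems. *J. ACM* 27, 797–821.

S. Kahrs, C. Smith (2016). Non-ω-overlapping TRSs are UN. *1st FSCD*, LIPIcs, 22:1–22:17.

K. Mano, M. Ogawa (2001). Unique normal form property of compatible term rewriting systems: a new proof of Chew's theorem. *Theoretical Computer Science* 258.

R. Mardare, P. Panangaden, G. Plotkin (2016). Quantitative algebraic reasoning. *31st LICS*.

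E. J. McShane (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 837–842.

J. G. Morris, R. A. Eisenberg (2017). Constrained type families. *Proc. ACM Program. Lang.* 1, Article 42. arXiv:1706.09715.

G. Nelson, D. C. Oppen (1980). Fast decision procedures based on congruence closure. *J. ACM* 27, 356–364.

P. Selinger (2003). Order-incompleteness and finite lambda reduction models. *Theoretical Computer Science* 309.

R. de Vrijer (1999). Conditional linearization. *Indagationes Mathematicae* 10.

C.-P. Wirth (1995). Syntactic confluence criteria for positive/negative-conditional term rewriting systems. SEKI Report SR–95–09. arXiv:0902.3614.

C.-P. Wirth (2009). Shallow confluence of conditional term rewriting systems. *J. Symbolic Computation* 44, 60–98.
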